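# A graphical characterization of identifiability for VAR(1) models in a stationary setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which interaction graphs of a first-order vector autoregression can be told apart by the stationary covariance matrix. Liu showed that graphs with different maximal classes, or with models of different dimensions, are generically identifiable. We give a condition that is both necessary and sufficient. For graphs without reciprocal edges, cycles allowed, identifiability fails exactly when the two graphs differ by reversing edges between *twin* nodes. When the noise variance is unknown, we prove this under a graphical assumption on one of the two graphs, which almost every graph satisfies. When the variance is known, no assumption is needed. We also show that almost every graph without reciprocal edges is identifiable from every other directed graph, including those with reciprocal edges.

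## 1 Introduction

**VAR(1) model.** Let $X_t=\Lambda^TX_{t-1}+Z_t$ be an autoregression in $\mathbb R^n$ whose errors $Z_t$ are i.i.d., centered, and have covariance $\omega I_n$. When the spectral radius of $\Lambda$ is below one, the stationary covariance is the unique solution of
$$\Sigma=\Lambda^T\Sigma\Lambda+\omega I_n. \tag{1}$$
A directed graph on $[n]$ records the support of $\Lambda$: the entry $\lambda_{ij}$ may be nonzero only if $i\to j$. All graphs here carry a loop at every node. Loops are ignored when we speak of parents, paths and cycles. The edges $i\to j$ and $j\to i$ with $i\ne j$ are called reciprocal.

**Problem statement.** Given two graphs, we want to decide from the graphs alone whether a generic covariance matrix produced by one of them can also be produced by the other.

**Motivation.** Ecological surveys and gene expression experiments often observe many systems once each. If the errors are Gaussian, $\Sigma$ is all that such data reveal. It then matters which directions of influence $\Sigma$ determines.

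**Related work.** Young, Yeung and Raftery [10] studied the recovery of $\Lambda$ from equilibrium samples. The closest work is that of Liu [8], whose model and notion of identifiability we adopt. Using Jacobian matroids [3, 6], Liu separates graphs by their maximal classes and by the dimensions of their models, and computes the dimension in the absence of reciprocal edges. Graphs that agree in both invariants are left undecided. Among strongly connected graphs without reciprocal edges, these criteria see only the number of edges.

Recke et al. [9] prove parameter identifiability, and first results on model equivalence, for non-Gaussian errors. They use cumulants of orders three and four, which are not available in our setting.

For continuous-time Lyapunov models with fixed noise, Améndola, Boege, Hollering and Misra [1] characterize the equivalence of acyclic graphs by flips of super-covered edges. Our twin reversals are modeled on these flips. Parameter identifiability in continuous time is treated in [2, 5]. The continuous Lyapunov equation is linear in the drift, and for a fixed graph without reciprocal edges it has at most one solution [2]. Equation (1) is quadratic in $\Lambda$, so that approach does not transfer.

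**Our contribution.**

1. **A necessary and sufficient condition in the setting of [8].** Theorem 1 lists all graphs without reciprocal edges that cannot be distinguished from a given graph satisfying Assumption 1.
2. **Identifiability against arbitrary graphs.** Theorem 2 allows the competing graph to have reciprocal edges. It yields an identifiable family containing a fraction $1-o(1)$ of the $3^{\binom n2}$ graphs without reciprocal edges.
3. **A complete classification for known variance.** Theorem 3 covers all graphs without reciprocal edges.

The proofs show that the generic number of solutions of (1), counted up to certain signs, is odd. This lets us work over field extensions of odd degree. There, as in Springer's theorem [7], anisotropic quadratic forms remain anisotropic. We do not settle pairs in which both graphs have reciprocal edges, nor, for unknown $\omega$, all pairs in which neither graph satisfies Assumption 1.

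**Outline.** Section 2 gives the definitions and main results. Section 3 shows that twin reversals cannot be detected. Section 4 studies the solutions of (1), and Section 5 proves the theorems. Section 6 gives examples. Two proofs are deferred to the appendices.

## 2 Identifiability in the stationary setting

### 2.1 Problem settings

Let $\phi_G(\Lambda,\omega)$ be the solution of (1) for $\Lambda$ supported on $G$. It is a rational map. The model $\mathbf M_G$ is the image of the pairs with $\Lambda$ stable and $\omega>0$. Its complex Zariski closure $\mathcal V_G$ is irreducible. We write $E_G$ for the number of edges, loops included.

**Definition 1** ([8, Definition 4]). Two models are *generically identifiable* if
$$\dim(\mathbf M_G\cap\mathbf M_H)<\max\{\dim\mathbf M_G,\dim\mathbf M_H\}.$$

By irreducibility, failure of identifiability implies $\mathcal V_G=\mathcal V_H$.

A *path* is a sequence of distinct nodes with a chosen edge, in either direction, between consecutive nodes. A *trek* is a path $i\leftarrow\cdots\leftarrow l\to\cdots\to j$, whose top $l$ may be an end. Subpaths of treks are treks. Two nodes are *related* if a trek joins them, which means that they lie in a common maximal class in the sense of [8]. Let $\mathcal C_i$ be the set of nodes related to $i$, including $i$. An edge $i\to j$ implies $\mathcal C_i\subseteq\mathcal C_j$.

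**Definition 2.** Two distinct nodes that are related but not adjacent form a *hidden pair*, and are called *partners*. The *hidden graph* is the undirected graph on $[n]$ whose edges are the hidden pairs.

We use two results of Liu.

- **(F1)** [8, Theorem 2] The entry $\sigma_{ij}$ vanishes identically on $\mathbf M_G$ if and only if $i$ and $j$ are unrelated.
- **(F2)** [8, Theorem 5] If $H$ has no reciprocal edges and has a hidden pair, then $\dim\mathbf M_H=E_H+1$.

### 2.2 Cells, clusters and twins

From now on $H$ has no reciprocal edges.

**Definition 3.** A *cell* is a set of nodes that contains exactly one non-adjacent pair, this pair being hidden, and that becomes strongly connected when the pair is joined in both directions. Merging cells that intersect produces the *clusters*. A node in no cell is *free*. Two free nodes $i,j$ are *twins* if $\mathcal C_i=\mathcal C_j$ and they have the same non-free parents. A *twin reversal* of $H$ is obtained by reversing any set, possibly empty, of edges between twins.

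The cells with two nodes are the hidden pairs. Those with three nodes are the chains $u\to m\to w$ with $u,w$ non-adjacent. Distinct related nodes that do not share a cluster are adjacent. In particular, twins are adjacent.

**Assumption 1.**

(a) Every cluster of $H$ is already obtained by merging cells with at most three nodes.

(b) Some cluster has at least four nodes, and no node belongs to all hidden pairs.

**Remark 1.** Part (b) holds whenever there are more than $n$ hidden pairs. Part (a) holds whenever $H$ has no directed triangle, and so for all acyclic graphs. To see this, take a cell with hidden pair $\{u,w\}$. Within the cell, an edge entering the set of common parents of $u,w$ would close a directed triangle, as would an edge leaving the set of common children. Both sets are therefore empty, and every other node of the cell forms a chain with $u$ and $w$.

### 2.3 Main results

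**Theorem 1.** Let $G$ and $H$ have no reciprocal edges, and let $H$ satisfy Assumption 1. Then $\mathbf M_G$ and $\mathbf M_H$ are generically identifiable if and only if $G$ is not a twin reversal of $H$.

**Theorem 2.** Let $n\ge2$, and let $H$ have no reciprocal edges and a connected hidden graph. Then $\mathbf M_G$ and $\mathbf M_H$ are generically identifiable for every graph $G\ne H$, with or without reciprocal edges.

**Theorem 3.** Fix the same known value of $\omega$ in both models. For any $G$ and $H$ without reciprocal edges, the two models are generically identifiable if and only if $G$ is not a twin reversal of $H$.

## 3 Block structure of the model

### 3.1 Ordering the clusters and twin classes

Write $I\Rightarrow j$ if every node of $I$ is a parent of $j$. An ordered partition of $[n]$ is *admissible* if $I\Rightarrow j$ whenever $j$ lies in a block after $I$ and is related to a node of $I$. All edges between blocks then point forward.

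**Lemma 1.** The clusters and twin classes of $H$ can be ordered into an admissible partition.

*Proof.* Consider a directed cycle with no two nodes in a common cluster. If one of its nodes lay in a cell $K$, its other nodes would be related, hence adjacent, to each other and to all of $K$. The union of $K$ and the cycle would be a cell, a contradiction. So such a cycle consists of free nodes. Applying this to triangles shows that if $i\to j$ are free, every non-free parent of $i$ is a parent of $j$.

Next, let $I$ be a block, $i\in I$ and $i\to j\notin I$. We show that $I\Rightarrow j$.

If $I$ is a cluster, take a cell $K\ni i$. All its nodes are related to $i$, hence adjacent to $j$. An edge from $j$ into $K$ would make $K\cup\{j\}$ a cell, so $K\Rightarrow j$. Passing from cell to cell gives $I\Rightarrow j$.

If $I$ is a twin class, each $i'\in I$ is adjacent to $j$. Suppose $j\to i'$. Then $j$ is free, because it is not a parent of $i$. Along $i\to j\to i'$, both the sets $\mathcal C$ and the sets of non-free parents increase. Hence $j\in I$, a contradiction.

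A directed cycle of blocks would therefore give a directed cycle of $H$ with nodes in distinct blocks. By the first paragraph these nodes would be free and pairwise twins, which is impossible. Any topological order of the blocks is admissible. ∎

### 3.2 Factorization of the covariance equation

Fix an admissible partition. Let $\mathcal A$ be the set of block upper triangular matrices whose $(i,j)$ entry vanishes unless $\mathcal C_i\subseteq\mathcal C_j$. It is closed under products and inverses, and contains all matrices supported on $H$. Outside the diagonal blocks, its elements are supported on $H$.

Let $\Sigma$ be a symmetric matrix over a field, vanishing on unrelated pairs, and let $\nu$ be a scalar. If the leading block minors are nonzero, block elimination gives
$$\Sigma=U^T\operatorname{diag}(A_I)U,\qquad \Sigma-\nu I_n=\tilde U^T\operatorname{diag}(B_I)\tilde U,$$
where $U,\tilde U$ are block upper triangular with identity diagonal blocks.

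**Lemma 2.** The matrices $U,\tilde U$ belong to $\mathcal A$. A block upper triangular $\Gamma$ with diagonal blocks $\Gamma_I$ satisfies $\Gamma^T\Sigma\Gamma=\Sigma-\nu I_n$ if and only if
$$\Gamma=U^{-1}\operatorname{diag}(\Gamma_I)\tilde U\quad\text{and}\quad\Gamma_I^TA_I\Gamma_I=B_I\ \text{ for all }I. \tag{2}$$

*Proof.* For $j$ after $I$ we have $A_IU_{Ij}=\Sigma_{Ij}-\sum_{I'<I}U_{I'I}^TA_{I'}U_{I'j}$. By induction, a nonzero term on the right forces $j$ to be related to a node of $I$, so $I\Rightarrow j$. The same argument applies to $\tilde U$.

For $D=U\Gamma\tilde U^{-1}$, the equation reads $D^T\operatorname{diag}(A_I)D=\operatorname{diag}(B_I)$. It makes $\operatorname{diag}(A_I)D$ both block upper and block lower triangular, so $D=\operatorname{diag}(\Gamma_I)$. The converse is immediate. ∎

**Proposition 1.** If $G$ is a twin reversal of $H$, their models are not generically identifiable, whether $\omega$ is known or not. The two graphs have the same cells and twins.

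*Proof.* Use the partition of Lemma 1. Take $\Sigma=\phi_H(\Lambda,\omega)$ with $\Lambda$ near $\frac12I_n$, and $\nu=\omega$. For a cluster put $\Gamma_I=\Lambda_I$.

On a twin class, $G$ has exactly one edge for each pair of nodes. So at the base point, $\Gamma_I\mapsto\Gamma_I^TA_I\Gamma_I$ has invertible differential as a map from matrices supported on $G$ to symmetric matrices. We can thus solve $\Gamma_I^TA_I\Gamma_I=B_I$ nearby.

The matrix $\Gamma$ in (2) is supported on $G$. It is stable because $\Sigma$ and $\Sigma-\Gamma^T\Sigma\Gamma$ are positive definite. Hence an open set of parameters of $H$ maps into $\mathbf M_G$.

Every edge $i\to j$ of $G$ satisfies $\mathcal C_i\subseteq\mathcal C_j$, so nodes related in $G$ are related in $H$. The same construction therefore works from $G$ to $H$. This gives $\mathcal V_G=\mathcal V_H$ and an intersection of full dimension. By (F1) the hidden pairs agree. A cell of either graph lies in a single block, necessarily a cluster, so cells and twins agree. ∎

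We may consequently assume that each twin class of $H$ is ordered transitively. The clusters and the single free nodes then form an admissible partition, and *block* refers to this partition from now on.

## 4 Solutions of the covariance equation

Until the proof of Theorem 3, $H$ satisfies Assumption 1 and $G$ is any graph with $\mathcal V_G=\mathcal V_H$, possibly $H$ itself. By (F1), the two graphs have the same related pairs. **Partners, cells and blocks refer to $H$. Paths, treks and subgraphs refer to $G$.**

A *hidden trek* is a trek whose ends are partners. Fix a shortest hidden trek $\tau$, with ends $a,b$. It contains no other hidden pair.

### 4.1 Counting solutions modulo two

Treat the parameters of $G$ as indeterminates: $\omega$, the diagonal entries $\lambda_i$, and the off-diagonal entries $z_{ij}$ of $\Lambda$. Put $k=\mathbb R(\omega,\lambda_1,\dots,\lambda_n)$. The matrix $\Sigma=\phi_G(\Lambda,\omega)$ has entries in $k[[z]]$, with constant term
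$$S=\operatorname{diag}(s_i),\qquad s_i=\frac{\omega}{1-\lambda_i^2}.$$

Let $\Omega$ be the algebraically closed field of Hahn series in the variables $z$, with rational exponents and coefficients in $\bar k$. Order the exponents lexicographically, so that all variables are infinitesimal and each variable outside $\tau$ is smaller than every monomial in the variables of $\tau$. An element is *finite* if it lies in the valuation ring. A bar denotes its constant term.

A *solution* is a pair $(\Gamma,\nu)$ over $\Omega$ with $\phi_H(\Gamma,\nu)=\Sigma$. Since $\Sigma$ is a generic point of $\mathcal V_H$, (F2) has the following consequences.

- There are finitely many solutions.
- The $E_H+1$ coordinates of a solution are algebraically independent over $\mathbb R$ and algebraic over $k(z)$.
- In particular, $\nu\neq0$ and all principal minors of $\Sigma-\nu I_n$ are nonzero.

Changing the signs of the blocks $\Gamma_I$ in (2) gives further solutions. Indeed, no product of two eigenvalues of $\Gamma$ equals $\pm1$, so $\phi_H$ remains defined. Call the resulting sets of solutions *sign classes*. Their number $N_H$ is the same at every generic point of $\mathcal V_H$, so it depends only on $H$.

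Let $\mathcal P$ be a Sylow pro-2 subgroup of $\operatorname{Gal}(\bar k/k)$, with fixed field $k_1$. Every finite subextension of $k_1/k$ has odd degree. The group $\mathcal P$ acts on the coefficients of $\Omega$ and permutes the sign classes, with orbits whose sizes are powers of two. Hence
$$N_H\equiv\#\{\text{sign classes fixed by }\mathcal P\}\pmod 2. \tag{3}$$

We will show that exactly one class is fixed when $G=H$. Then $N_H$ is odd, and a fixed class exists for every $G$. For now, let $(\Gamma_*,\nu)$ be any member of a fixed class.

**Lemma 3.** The element $\nu$ and the entries of $\Gamma_*$ are finite, $\bar\nu\in k_1$, and $\bar\Gamma_*=\operatorname{diag}(\delta_i)$ with $\delta_i^2=1-\bar\nu/s_i\ne0$. If $i,j$ share a cluster, then $\delta_i/\delta_j\in k_1$.

*Proof.* See Appendix A. ∎

### 4.2 Expansion along paths

Let $\eta$ be a new variable. There is a unique matrix $\Gamma(z,\eta)=(\gamma_{ij})$ of algebraic power series, supported on $H$ and with constant term $\operatorname{diag}(\delta_i)$, such that
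$$F(z,\eta):=\Sigma-(\bar\nu+\eta)I_n-\Gamma^T\Sigma\Gamma$$
vanishes on the diagonal and on the pairs adjacent in $H$. This follows from the implicit function theorem, because the Jacobian of this square system is diagonal with nonzero entries at the base point. Put $\eta_*=\nu-\bar\nu$. Uniqueness in Hensel's lemma gives
$$\Gamma_*=\Gamma(z,\eta_*),\qquad F(z,\eta_*)=0.$$

For a subgraph $G_0$, the notation $|_{G_0}$ sets the variables of all other edges to zero. By uniqueness, $\Sigma,\Gamma,F$ then split into the connected components of $G_0$.

These matrices are also equivariant under conjugation of $\Lambda$ by diagonal sign matrices. So every monomial in an off-diagonal entry $(c,d)$, viewed as a multigraph, has odd degree exactly at $c$ and $d$. For a path $\pi$ from $c$ to $d$, let $z^\pi$ be the product of its variables. Then
$$\sigma_{cd}|_\pi=z^\pi\big(\sigma_\pi+O(z)\big),\qquad F_{cd}|_\pi=z^\pi\big(f_\pi(\eta)+O(z)\big).$$
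With $\delta_i(\eta)=\gamma_{ii}(0,\eta)$, expanding $\sum_{i,j}\gamma_{ic}\sigma_{ij}\gamma_{jd}$ gives
$$f_\pi=\big(1-\delta_c(\eta)\delta_d(\eta)\big)\sigma_\pi-\delta_c(\eta)s_c[z^\pi]\gamma_{cd}-\delta_d(\eta)s_d[z^\pi]\gamma_{dc}-R_\pi. \tag{4}$$
Here $R_\pi$ is a sum of products of coefficients attached to proper subpaths. If $c,d$ are adjacent in $H$, the equation $f_\pi=0$ determines the coefficient of $\Gamma$. By induction, $R_\pi$ is a polynomial in $s_i^{\pm1}$ and $\delta_i(\eta)^{\pm1}$ for $i\in\pi$, and in the $\sigma_{\pi'}$ for proper subpaths $\pi'$.

**Lemma 4.** The poles of $\sigma_\pi$ lie along $\lambda_i\lambda_j=1$ with $i,j\in\pi$. If $\pi$ is a trek with distinct ends $c,d$, then $\sigma_\pi$ has a simple pole along $\lambda_c\lambda_d=1$.

*Proof.* Let $c',d'$ be the neighbors of $c,d$ on $\pi$, and put $\sigma_{(i)}=s_i$. Equation (1) gives
$$(1-\lambda_c\lambda_d)\sigma_\pi=\mathbf 1_{c'\to c}\,\lambda_d\sigma_{\pi-c}+\mathbf 1_{d'\to d}\,\lambda_c\sigma_{\pi-d}+\mathbf 1_{c'\to c}\mathbf 1_{d'\to d}\,\sigma_{\pi-c-d},$$
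where the indicators refer to the edges of $\pi$. The first claim follows by induction.

For a trek, assume that $d$ is not the top. Evaluate at $\omega=1$, $\lambda_c=\frac12$, $\lambda_d=2$, and $\lambda_i=\frac14$ otherwise. Only subpaths containing the top occur in the recursion, and the right side is finite and positive. ∎

In particular, $R_\pi$ has no pole along $\lambda_c\lambda_d=1$.

**Lemma 5.** There are signs $\epsilon_i$ such that either $\bar\nu=\omega$ and $\delta_i=\epsilon_i\lambda_i$, or $\bar\nu=0$ and $\delta_i=\epsilon_i$. For every hidden trek $\pi$ with ends $c,d$, we have $f_\pi'(0)\ne0$, and $f_\pi(0)=0$ implies $\epsilon_c=\epsilon_d$. If $F(z,0)=0$, then $\eta_*=0$.

*Proof.* By the choice of the order, $F_{ab}(z,\eta_*)=0$ implies $f_\tau(0)=0$. Suppose $\bar\nu$ were transcendental over $k_\tau=\mathbb R(\omega,\lambda_i:i\in\tau)$. Then $1-\delta_a^2\delta_b^2=\bar\nu(s_a+s_b-\bar\nu)/(s_as_b)$ would be a unit along $\lambda_a\lambda_b=1$. By (4), $f_\tau(0)$ would have a pole there. So $\bar\nu$ is algebraic over $k_\tau$.

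By Assumption 1(b), there are partners $x,y$ with $x\notin\tau$. The element $\lambda_x$ is transcendental over $k'=\mathbb R(\omega,\bar\nu,\lambda_i:i\ne x)$. The quotient $\delta_x/\delta_y$ lies in $k_1$ and its square lies in $k'(\lambda_x)$. As degrees are odd, the quotient itself lies in $k'(\lambda_x)$. With $r=\bar\nu/\omega$, the polynomial $\delta_x^2=1-r+r\lambda_x^2$ is thus a constant times a square. This forces $r\in\{0,1\}$.

Along $\lambda_c\lambda_d=1$ we have $\delta_c\delta_d=\epsilon_c\epsilon_d$ and $s_c+s_d=\omega$. The factor of $\sigma_\pi$ in (4) therefore takes the value $1-\epsilon_c\epsilon_d$ there at $\eta=0$. Its derivative in $\eta$ is
$$\frac{\delta_c\delta_d\,(s_c+s_d-2\bar\nu)}{2(s_c-\bar\nu)(s_d-\bar\nu)},$$
which does not vanish there. Lemma 4 gives both claims on $f_\pi$.

Finally, if $F(z,0)=0$, then $(F_{ab}/\eta)(z,\eta_*)$ has leading term $f_\tau'(0)z^\tau\ne0$. Hence $\eta_*=0$. ∎

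All our series now have coefficients in $k$.

### 4.3 Removing a node

Fix a node $x$. Write $z_x$ for the variables of the edges at $x$, and $k_x=\mathbb R(\omega,\lambda_i:i\ne x)$. Let $\Lambda_0,\Sigma_0,\Gamma_0$ be the restrictions to $G-x$, with row and column $x$ deleted. Their coefficients lie in $k_x$. Over $k_x[[z]]$, the matrix $\Lambda_0^T$ has eigenvalues $\mu_j=\lambda_j+O(z)$ and eigenvectors $v_j=e_j+O(z)$. Let $\alpha$ be the part of the column $(\sigma_{jx})_{j\ne x}$ that is linear in $z_x$.

Let $y$ be a partner of $x$, and let $\Pi$ be the set of parents of $x$ in $H$. There is a unique vector $p=e_y+O(z)$, supported on $\Pi\cup\{y\}$, with $p_y=1$ and $(\Sigma_0\Gamma_0p)_\Pi=0$.

**Lemma 6.**

(i) The part of $F_{xy}$ linear in $z_x$ is $(p-\gamma\,\Gamma_0p)^T\alpha$, where $\gamma=\delta_x(\eta)$.

(ii) Let $q_0,q_1$ be vectors of series over $k_x$ not involving $z_x$. If $(q_0+\lambda_xq_1)^T\alpha=0$, then $v_j^T(\mu_jq_0+q_1)=0$ for every $j\ne x$ related to $x$.

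Both statements also hold on any subgraph of $G$, with relatedness taken in that subgraph.

*Proof.* (i) Let $\xi$ and $\zeta$ be the linear parts of column $x$ and row $x$ of $\Gamma$. They are supported on the parents and the children of $x$ in $H$, respectively. The linear part of column $x$ of $F$ is
$$\alpha-\gamma\Gamma_0^T\alpha-\Gamma_0^T\Sigma_0\xi-\gamma s_x\zeta.$$
Multiply by $p^T$ and use $F_{jx}=0$ for $j\in\Pi$.

(ii) The same expansion of (1) gives
$$\alpha=\sum_j\frac{r_j}{1-\lambda_x\mu_j}v_j,\qquad\text{where}\quad\sum_jr_jv_j=\Lambda_0^T\Sigma_0z_{\cdot x}+\lambda_xs_xz_{x\cdot}.$$
If $r_j=0$, no Taylor coefficient of $\alpha$ has a pole along $\lambda_x\lambda_j=1$. So Lemma 4 gives $r_j\neq0$ when $j$ is related to $x$. Each variable of $z_x$ occurs in only one of the two terms on the right, so $r_j$ remains nonzero at $\lambda_x=1/\mu_j$. Take the residue at that point. ∎

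The ring of algebraic power series in $(z,\eta)$ is the henselization of a regular local ring, and is a unique factorization domain. Since $\eta_*$ is algebraic over $k(z)$, the kernel of evaluation at $\eta_*$ lies over a height one prime of $k[z,\eta]$. It therefore has height one, and is generated by a single series $g$. Thus $g$ divides every entry of $F$.

A hidden trek $\pi$ is *active* if $g|_\pi$ is not a unit times a monomial in $z$. A node $x$ with a partner is *removable* if $g|_{G-x}\ne0$ and $g(z,0)|_{G-x}=0$.

If $g|_{G-x}\ne0$, write $F_{xy}=g\psi$. Since $F_{xy}|_{G-x}=0$, we get $\psi|_{G-x}=0$. For a removable node $x$ it follows that
$$F(z,0)|_{G-x}=0,\qquad F_{xy}(z,0)\text{ has no term linear in }z_x. \tag{5}$$

**Lemma 7.**

(i) A node that has a partner and lies outside some active trek is removable.

(ii) The trek $\tau$ is active, and so is every hidden trek whose pair of ends is not $\{a,b\}$. Partners have equal signs.

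*Proof.* If $\pi$ is active, with ends $c,d$, then $f_\pi(0)=0$, because $g|_\pi$ divides $F_{cd}|_\pi$.

(i) Let $x\notin\pi$ have a partner $y$. Substitute $z_e\mapsto z^\pi z_e$ for the edges $e$ of $G-x$ outside $\pi$. The substitution is injective, so the proof of Lemma 6 still applies. It turns $F_{cd}|_{G-x}$ into $z^\pi(f_\pi(\eta)+O(z))$. By Lemma 5, this is a unit times $z^\pi(\eta-\eta_0)$, where $\eta_0\in k_x[[z]]$ has no constant term.

Since $\pi$ is active, $\eta-\eta_0$ divides $g|_{G-x}$. It therefore divides the part of $F_{xy}=g\psi$ linear in $z_x$. At $\eta=\eta_0$, Lemma 6(i) gives
$$p^T\alpha=\gamma\,(\Gamma_0p)^T\alpha.$$
The left side is nonzero by Lemma 6(ii), since $v_y^Tp=1+O(z)$. Hence $\gamma$ is a rational function of $\lambda_x$ over the fraction field of $k_x[[z]]$. But $\gamma^2=1-r+r\lambda_x^2$ with $r=(\bar\nu+\eta_0)/\omega$. So $r\in\{0,1\}$ and $\eta_0=0$, as required.

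(ii) If $g|_\tau$ were a unit times a monomial, that monomial would lead $g(z,\eta_*)$, which is zero. So $\tau$ is active.

A hidden trek $\pi$ with another pair of ends has an end $x\notin\tau$, which is removable by (i). Let $y$ be its other end and $e$ its edge at $x$. In $F_{xy}=g\psi$, the variable $z_e$ divides both $\psi|_\pi$ and $g(z,0)|_\pi$. If $\pi$ were not active, $z_e^2$ would divide $F_{xy}|_\pi$, contradicting $f_\pi\neq0$.

Every hidden pair thus has an active trek, and Lemma 5 gives the claim on signs. ∎

**Lemma 8.** Suppose $G$ has no reciprocal edges and $\tau$ has more than one edge. Then $G$ and $H$ have the same adjacencies. If the only non-adjacent pair in a set $K$ is a hidden pair $\{u,w\}$, then some removable node equals $u$, equals $w$, or lies outside $K$.

*Proof.* No edge of $G$ joins partners, so nodes adjacent in $G$ are adjacent in $H$. Also $E_H+1=\dim\mathcal V_G\le E_G+1$. This proves the first claim.

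In a shortest trek between partners $c,d$, name the ends so that the last edge is $d'\to d$. Either $c,d'$ are adjacent and $(c,d',d)$ is a trek, or $c,d'$ are partners with a shorter trek. In particular $\tau=(a,m,b)$ for some node $m$.

Suppose the second claim fails. Then $\{u,w\}=\{a,b\}$. Any other hidden pair has a node $x\notin\tau$, which is removable and so lies in $K\setminus\{a,b\}$. The other node of that pair lies outside $K$, is not removable, and hence equals $m$.

Choose such a pair $\{x,m\}$ with a shortest trek. By the alternative above, this trek has three nodes. It is active and misses $a$ or $b$, so one of these is removable, a contradiction. ∎

## 5 Identifiability results

We keep the notation of Section 4. We also assume that $G$ has no reciprocal edges or that the hidden graph of $H$ is connected.

### 5.1 The noise variance

**Proposition 2.** We have $\bar\nu=\omega$, and $\tau$ has more than one edge.

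*Proof.* Suppose $\bar\nu=0$. If the signs are constant on clusters, Lemma 2 gives $\Gamma(z,0)=U^{-1}\operatorname{diag}(\epsilon_i)U$ and $F(z,0)=0$. Then $\nu=0$ by Lemma 5, which is impossible.

So the signs are not constant on clusters. By Lemma 7(ii) the hidden graph is disconnected, and so $G$ has no reciprocal edges. By Assumption 1(a), some cell $\{u,m,w\}$ with hidden pair $\{u,w\}$ has mixed signs. Replacing $\Gamma$ by $-\Gamma$ if necessary, we have $\epsilon_u=\epsilon_w=1$ and $\epsilon_m=-1$.

*Claim. Let $G_0$ be a subgraph in which $m$ is related to $u$, and which contains a trek $\pi$ from $m$ to $w$ avoiding $u$. Then $u$ is not removable, and $G_0$ contains every removable node.*

By (5), it suffices to show that $F_{uw}(z,0)|_{G_0}$ has a term linear in $z_u$. Otherwise Lemma 6, with $x=u$ and $y=w$, gives $v_m^T(p-\Gamma_0p)=0$ on $G_0-u$. Consider the coefficient of $z^\pi$, modulo functions without a pole along $\lambda_m\lambda_w=1$. Coefficients attached to proper subpaths have no such pole, so only $[z^\pi](2p_m-\gamma_{mw})$ remains.

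- If $u\to m\to w$ in $H$, then $p_m=0$, and (4) gives $[z^\pi]\gamma_{mw}\equiv-2\sigma_\pi/s_m$.
- If $w\to m\to u$ in $H$, then $\gamma_{mw}=0$, and $(\Sigma_0\Gamma_0p)_m=0$ gives $[z^\pi]p_m\equiv\sigma_\pi/s_m$.

Both cases give $2\sigma_\pi/s_m$, which has a pole by Lemma 4. This proves the claim, and the same holds with $u,w$ exchanged.

If $\tau$ has more than one edge, apply the claim in both ways to the subgraph induced on $\{u,m,w\}$. This contradicts Lemma 8.

So let $\tau$ be a single edge. Name $u,w$ so that a shortest trek from $m$ to $\{u,w\}$ ends at $w$. By the claim, $u$ is not removable, so $u\in\{a,b\}$.

We may assume that some trek $\rho$ from $m$ to $u$ passes through $w$. If none does, the claim shows that $w$ is not removable either, so $\{u,w\}=\{a,b\}$. The situation is then symmetric. We name the nodes so that $\tau$ is $w\to u$, and append this edge to a trek from $m$ to $w$ avoiding $u$.

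By the claim, $\rho$ contains all removable nodes. The other nodes with partners lie in $\{a,b\}$ and on every active trek. They lie on $\rho$ too, since either $\{u,w\}=\{a,b\}$ or the part of $\rho$ from $w$ to $u$ is active.

By Assumption 1(b), some hidden pair does not contain $u$. The part of $\rho$ joining this pair is active and avoids $u$. So $u$ is removable, a contradiction. Hence $\bar\nu=\omega$.

Finally, a single edge $\tau$ would have $f_\tau(0)=(1-\epsilon_a\epsilon_b\lambda_a\lambda_b)\sigma_\tau\ne0$. ∎

### 5.2 The directions of the edges

In this subsection $\eta=0$ and $\Delta=\Lambda-\Gamma(z,0)$. For an edge $i\to j$ of $H$, the terms linear in $z$ satisfy
$$\gamma_{ij}=\frac{\epsilon_i-\epsilon_j\lambda_i\lambda_j}{\lambda_is_i}\,\sigma_{ij},\qquad(1-\lambda_i\lambda_j)\sigma_{ij}=\lambda_is_iz_{ij}+\lambda_js_jz_{ji}. \tag{6}$$

In Lemmas 9 and 10, $G$ has no reciprocal edges, so it has the same adjacencies as $H$. Let $J$ be a set of pairwise adjacent nodes, and let $u,w\notin J$ be adjacent to all of $J$. We allow $u=w$. Keep only the edges inside $J$ and those joining $J$ to $\{u,w\}$. Call $\{u,w\}$ *balanced over $J$* if $\epsilon_u=\epsilon_w=1$ and the series $F_{uw},\Delta_{uw},\Delta_{wu}$ have no terms of degree at most two in the variables of the joining edges.

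**Lemma 9.** If $\{u,w\}$ is balanced over $J$, the joining edges have the same directions in $G$ and $H$. Moreover, $\Delta_{cq}|_{G[J]}=0$ whenever $c\in J$ is a child of one of $u,w$ and $q\in J$ is a parent of the other.

*Proof.* See Appendix B. ∎

**Lemma 10.** Suppose the only non-adjacent pair in $K$ is a hidden pair $\{u,w\}$, and let $K_0\subseteq K$ be a cell. Then the signs are constant on $K_0$, and every edge within $K$ that has an end in $K_0$ has the same direction in $G$ and $H$.

*Proof.* Normalize $\epsilon_u=\epsilon_w=1$. The terms of $F_{uw}$ that matter for balance are linear in both $z_u$ and $z_w$. So Lemma 8 and (5) show that $L_0=\{u,w\}$ is balanced over $K\setminus L_0$.

Consider sequences $L_0,L_1,\dots,L_r$ of disjoint subsets of $K$ of the following form. For $t\ge1$, $L_t=\{c,q\}$ with $c=q$ or $c\to q$ in $H$, where $c$ is a child of one member of $L_{t-1}$ and $q$ is a parent of the other. A singleton counts as two equal members.

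We show by induction that $L_t$ is balanced over $K\setminus(L_0\cup\dots\cup L_t)$. Lemma 9, applied to $L_{t-1}$, gives $\Delta_{cq}=0$ on the remaining nodes. If $c=q$, this gives $\epsilon_c=1$. If $c\to q$, equation (6) gives $\epsilon_c=\epsilon_q=1$ and shows that $c\to q$ in $G$, so $\Delta_{qc}=0$ as well. In both cases $F_{cq}=0$, which completes the induction.

Let $W$ be the union of all sets in all such sequences. Its nodes have sign $1$, and by Lemma 9 their edges within $K$ agree in $G$ and $H$. It remains to show $K_0\subseteq W$.

Let $y\in K\setminus W$. It is a common parent or a common child of each $L_t$, since otherwise $\{y\}$ could follow $L_t$. Its type cannot change between $L_{t-1}$ and $L_t=\{c,q\}$, since otherwise $\{c,y\}$ or $\{y,q\}$ could replace $L_t$. So $y$ is a parent of all of $W$ or a child of all of $W$. No edge goes from such a child to such a parent, since its ends could serve as $L_1$. Strong connectivity of the cell now gives $K_0\subseteq W$. ∎

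**Lemma 11.** Suppose all signs equal $1$, and let $e$ be an edge of $G$, between $i$ and $j$, that is not an edge of $H$. Then $z_e$ occurs linearly in both $\Delta_{ij}$ and $\Delta_{ji}$, we have $\mathcal C_i=\mathcal C_j$, and at least one of $i,j$ has no partner.

*Proof.* By Proposition 2, $i$ and $j$ are adjacent in $H$, so $H$ contains the reverse of $e$. This gives $\mathcal C_i=\mathcal C_j$, and (6) gives the first claim. Suppose both nodes have partners.

*Case 1: one of them, say $i$, has a removable partner $x$.* By (5) and Lemma 6, $v_j^T(\Lambda_0-\Gamma_0)p=0$ with $p=e_i+O(z)$. The linear part of this series is that of $\Delta_{ji}$, a contradiction.

*Case 2: no partner of $i$ or $j$ is removable.* Take a shortest hidden trek with an end in $\{i,j\}$. By Lemma 7(ii) we can choose it active. Say it ends at $i$. By Lemma 7(i) it contains a partner $c$ of $j$. By minimality it avoids $j$, so $j$ is removable.

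Let $\pi'$ be its part from $c$ to $i$, and let $\pi$ be $\pi'$ followed by $e$. By (5), $f_\pi(0)=0$. Now expand
$$F(z,0)=\Lambda^T\Sigma\Lambda-\Gamma^T\Sigma\Gamma$$
in the entry $(c,j)$. The terms in $\sigma_\pi$ cancel. By (4), the coefficients of $\Gamma$ along $\pi'$ have no pole along $\lambda_c\lambda_i=1$, since $\sigma_{\pi'}$ enters them with the factor $1-\lambda_c\lambda_i$. Modulo functions without this pole,
$$f_\pi(0)\equiv\lambda_c\,\sigma_{\pi'}\,[z_e]\Delta_{ij}.$$
The last factor is nonzero and does not involve $\lambda_c$. So $f_\pi(0)$ has a pole by Lemma 4, a contradiction. ∎

### 5.3 Proofs of the main theorems

**Proposition 3.** The number $N_H$ is odd.

*Proof.* Take $G=H$. The class of $(\Lambda,\omega)$ is fixed. In any fixed class, $\bar\nu=\omega$ by Proposition 2, and the signs are constant on clusters by Lemma 10. So the class has a member with all signs equal to $1$.

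For this member, uniqueness gives $\Gamma(z,0)=\Lambda$ and $F(z,0)=0$. Lemma 5 then gives $\eta_*=0$, so the member is $(\Lambda,\omega)$. Exactly one class is fixed, and (3) applies. ∎

*Proof of Theorem 1.* Proposition 1 gives one direction. Conversely, suppose the models are not identifiable, so that $\mathcal V_G=\mathcal V_H$. By Proposition 3 and (3), a fixed class exists. By Proposition 2 and Lemma 8, the adjacencies of $G$ and $H$ agree. By Lemma 10 we can choose a member of the class with all signs equal to $1$.

Let the edge between $i$ and $j$ have different directions in the two graphs. By Lemma 11, $\mathcal C_i=\mathcal C_j$ and one of the nodes, say $j$, has no partner. If $i$ lay in a cell $K_0$, then $j$ would be adjacent to every node of $K_0\setminus\{j\}$. Lemma 10 with $K=K_0\cup\{j\}$ would give a contradiction. So $i$ is free. It then has no partner, and by symmetry $j$ is free.

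Suppose a node of a cluster $I$ is a parent of $i$ but not of $j$. By Lemma 1, $I\Rightarrow i$ and $j$ is a parent of every node of $I$. As in the proof of Lemma 10, a hidden pair in $I$ is balanced over $\{i,j\}$. Lemma 9 gives $\Delta_{ij}|_{G[\{i,j\}]}=0$, contradicting Lemma 11. By symmetry, $i$ and $j$ have the same non-free parents, so they are twins. ∎

*Proof of Theorem 2.* Assumption 1(a) is clear. A node belonging to all hidden pairs would be a partner of every other node. It would then be isolated in $H$ and related to no other node, which is absurd. The same contradiction excludes $n\le3$. So Assumption 1(b) holds.

Suppose $\mathcal V_G=\mathcal V_H$. By Proposition 3 a fixed class exists, and by Lemma 7(ii) it has a member with all signs equal to $1$. Every node has a partner, so Lemma 11 gives $G\subseteq H$. Since $E_H+1=\dim\mathcal V_G\le E_G+1$, we get $G=H$. ∎

*Proof of Theorem 3.* Proposition 1 again gives one direction. For the converse, suppose the two closures agree. With $\omega$ fixed, the dimensions are $E_G$ and $E_H$, because both parametrizations are immersions at $\frac12I_n$.

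Repeat Section 4.1 with $k=\mathbb R(\lambda_1,\dots,\lambda_n)$, any lexicographic order, and $\nu=\omega$. Lemma 3 holds without Assumption 1, as noted in Appendix A. For a member of a fixed class we have $\delta_i=\epsilon_i\lambda_i$ and $\eta_*=0$, so $F(z,0)=0$.

By (4) and Lemma 4, partners have equal signs and no edge of $G$ joins partners. Since $E_G=E_H$, the adjacencies agree. Property (5) now holds for every node. Hence Lemmas 9 and 10 hold, and Lemma 11 follows from Case 1 of its proof. The proofs of Proposition 3 and Theorem 1 use only these facts, and apply as written. ∎

### 5.4 Summary and illustration

**Corollary 1.** Let $H$ have no reciprocal edges and a single maximal class. If every node has fewer than $n/2$ neighbors, then $H$ is identifiable from every other graph. The same conclusion holds for all but a fraction $n^2(8/9)^{n-2}$ of all graphs without reciprocal edges.

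*Proof.* In the first case the hidden pairs are exactly the non-adjacent pairs. If the hidden graph were disconnected, a node of its smallest component would have at least $n/2$ neighbors in $H$.

In a uniformly random graph without reciprocal edges, two given nodes lack a common parent with probability $(8/9)^{n-2}$. They lack a common non-neighbor with the same probability. If neither event occurs for any pair, the hidden graph is connected. Apply Theorem 2. ∎

The table assumes that $H$ has no reciprocal edges.

| Variance | Condition on $H$ | Competing graph $G$ | Not identifiable exactly when |
|---|---|---|---|
| unknown | Assumption 1, e.g. acyclic with more than $n$ hidden pairs | no reciprocal edges | $G$ is a twin reversal of $H$ |
| unknown | connected hidden graph | arbitrary | $G=H$ |
| known | none | no reciprocal edges | $G$ is a twin reversal of $H$ |

Some assumption is needed in Theorem 1. By (F2), the chain $1\to2\to3$ has a model of dimension six. By Cholesky factorization, the model of the transitive triangle is the whole positive definite cone. These two graphs are therefore not identifiable when $\omega$ is unknown, although Theorem 3 separates them when it is known.

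## 6 Illustrations of ecological networks

**Example 1 (food chains).** For $n\ge4$, the chain $1\to2\to\cdots\to n$ has a connected hidden graph. It is identifiable from every other network. This includes the reversed chain, which has the same maximal class and the same dimension.

**Example 2 (feedback loops).** A directed cycle on $n\ge4$ nodes satisfies Assumption 1 and has no free nodes. The stationary covariance generically distinguishes it from the reversed cycle.

**Example 3 (shared resources).** Add to $1\to2\to3\to4$ two resources $r\to r'$, each feeding all four species. The resources are twins, and Assumption 1 holds. Exactly one other graph without reciprocal edges cannot be distinguished from this one, namely the graph with $r'\to r$.

## References

[1] C. Améndola, T. Boege, B. Hollering, P. Misra. Structural identifiability of graphical continuous Lyapunov models. arXiv:2510.04985.

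[2] P. Dettling, R. Homs, C. Améndola, M. Drton, N. R. Hansen. Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.* 44 (2023).

[3] M. Drton, B. Hollering, J. Wu. Identifiability of homoscedastic linear structural equation models using algebraic matroids. arXiv:2308.01821.

[4] A. J. Engler, A. Prestel. *Valued Fields.* Springer, 2005.

[5] A. L. Garcez Vicente, S. Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.

[6] B. Hollering, S. Sullivant. Identifiability in phylogenetics using algebraic matroids. *J. Symbolic Comput.* 104 (2021).

[7] T. Y. Lam. *Introduction to Quadratic Forms over Fields.* AMS, 2005.

[8] B. Liu. Identifiability of VAR(1) model in a stationary setting. arXiv:2504.03466.

[9] C. O. Recke, S. Lumpp, N. Kushnerchuk, J. Oldekop, J. Li, J. I. Coons, E. Robeva. Identifiability in graphical discrete Lyapunov models. arXiv:2601.21818.

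[10] W. C. Young, K. Y. Yeung, A. E. Raftery. Identifying dynamical time series model parameters from equilibrium samples, with application to gene regulatory networks. *Statistical Modelling* 19 (2019).

## Appendix A. Proof of Lemma 3

We use two standard facts about extensions of odd degree. Every ordering extends [7]. Every valuation of residue characteristic zero has an extension with odd ramification index, by the equality $\sum e_if_i=\text{degree}$ [4].

Let $L\subset\Omega$ be the field of series with coefficients in $k_1$. Every ordering of $k$ extends to $k_1$, and then to $L$ through leading coefficients. Any finite set of strict inequalities satisfied at a real point holds in some ordering of $k$.

Since the sign class is fixed, $\nu\in L$. For each block write $\Gamma_{*,I}=\kappa T$, where $\kappa$ is an entry of least valuation. Then $\kappa^2\in L$, the matrix $T$ has finite entries in $L$, $\bar T\ne0$, and
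$$B_I=\kappa^2\,T^TA_IT,\qquad \bar A_I=S_I. \tag{7}$$
In every ordering of $L$, therefore, $B_I$ is definite if and only if $A_I$ is.

**Step 1: $\nu$ is finite and $\bar\nu\ne s_l$ for all $l$.** Let $I$ be a cluster with at least four nodes, and let $P$ be the union of the earlier blocks.

If $\nu$ is not finite, $B_I$ is definite in every ordering. An ordering in which the $s_i$, $i\in I$, have both signs contradicts (7).

Suppose $\bar\nu=s_l$. Choose an ordering with all $s_i>0$ in which $s_i-s_l$, for $i\in I\setminus\{l\}$, takes each sign at least once, and at least twice if $l\notin I$. The inertia of the Schur complement $B_I$ is that of $(\Sigma-\nu I_n)_{P\cup I}$ minus that of $(\Sigma-\nu I_n)_P$.

After row and column $l$ are deleted, these two inertias are given by the signs of $s_i-s_l$. Restoring a row and column raises the positive and negative counts by at most one each, and affects the second matrix only if $l\in P$. So $B_I$ is indefinite while $A_I$ is definite, a contradiction.

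It follows that $U$ and $\tilde U$ have constant term $I_n$, and that $\bar B_I=\operatorname{diag}(s_i-\bar\nu)$ is invertible for every block. As $S_I$ is definite in some ordering, $\bar T^TS_I\bar T\ne0$. By (7), $\kappa$ is finite with $\bar\kappa\ne0$, and
$$\bar\kappa^2\,\bar T^TS_I\bar T=\operatorname{diag}(s_i-\bar\nu). \tag{8}$$
It remains to show that $\bar T=(t_{ij})$ is diagonal for every cluster.

**Step 2: each column is dominated by its diagonal entry.** Number the nodes so that $1,2$ lie in a cluster with at least four nodes. Take the lexicographic valuation of $k$ in the variables $1-\lambda_i$, trivial on $\mathbb R(\omega)$, with
$$0>\operatorname{val}s_1>\operatorname{val}s_2>\dots>\operatorname{val}s_n.$$
Extend it, with odd ramification index, to a finite subextension of $k_1$ containing $\bar\nu$ and all $\bar\kappa^2$ and $t_{ij}$. The values $\operatorname{val}s_i$ remain linearly independent modulo twice the value group.

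In column $j$, the least value among the terms $s_it_{ij}^2$ is thus attained at a unique index $h(j)$. The map $h$ is a permutation of $I$, since two columns with the same dominant index cannot be $S_I$-orthogonal. It exchanges no two nodes, because $H$ has no reciprocal edges. By (8),
$$\operatorname{val}(s_j-\bar\nu)\equiv\operatorname{val}(\bar\kappa^2)+\operatorname{val}s_{h(j)}\pmod 2.$$

In particular $s_1-\bar\nu$ and $s_2-\bar\nu$ have different values, which forces $\operatorname{val}\bar\nu\ge\operatorname{val}s_2$. Hence $\operatorname{val}(s_j-\bar\nu)=\operatorname{val}s_j$ for all $j\ge3$. Every cluster contains at least two such indices, and for them
$$\operatorname{val}(\bar\kappa^2)\equiv\operatorname{val}s_j+\operatorname{val}s_{h(j)}\pmod 2.$$
If the left side were nonzero modulo 2, $h$ would exchange two of these indices. So $h$ fixes all of them. It cannot exchange $1$ and $2$, so $h$ is the identity.

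**Step 3: the off-diagonal entries vanish.** Adjoin the square roots of the $s_i$ and put $q_{ij}=t_{ij}\sqrt{s_i}/(t_{jj}\sqrt{s_j})$. This matrix has orthogonal columns, unit diagonal, and off-diagonal entries of positive value.

Suppose some off-diagonal entry is nonzero, and choose one, $q_{ij}$, of least value. Then $q_{ji}=0$, and orthogonality gives
$$q_{ij}=-\sum_{l\ne i,j}q_{li}q_{lj}.$$
The right side has strictly larger value, a contradiction. So $\bar T$ is diagonal, and the lemma follows from (2) and (8).

When $\omega$ is known, $\nu=\omega$. The statement of Step 1 is then automatic, and $\operatorname{val}(s_j-\omega)=\operatorname{val}s_j$ for every $j$. No cluster with four nodes is needed. ∎

## Appendix B. Proof of Lemma 9

Let $M$ be either $\Lambda$ or $\Gamma(z,0)$. Parents and children are taken in $G$ in the first case and in $H$ in the second. Expand in the variables of the joining edges. At order zero we obtain matrices $M_J,\Sigma_J$ on $G[J]$.

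Let $\alpha_u,\xi_u,\zeta_u$ be the first-order parts of $\Sigma_{Ju}$, $M_{Ju}$ and $M_{uJ}^T$. Put $\theta_u=\xi_u+\lambda_u\Sigma_J^{-1}\alpha_u$. The first-order equation is $\alpha_u=M_J^T\Sigma_J\theta_u+\lambda_us_u\zeta_u$. For parents $q$ and children $c$ of $u$ it gives
$$(M_J^T\Sigma_J\theta_u)_q=(\alpha_u)_q,\qquad(\theta_u)_c=\lambda_u(\Sigma_J^{-1}\alpha_u)_c. \tag{9}$$
The same holds for $w$. With $Q=\{u,w\}$, we have, up to second order,
$$(M^T\Sigma M)_{uw}=\theta_u^T\Sigma_J\theta_w-\lambda_u\lambda_w\,\alpha_u^T\Sigma_J^{-1}\alpha_w+(M_Q^T\Sigma_QM_Q)_{uw}.$$
Since $Q$ is balanced, the left side and the last term agree to second order for the two choices of $M$. So $\theta_u^T\Sigma_J\theta_w$ is the same for both.

First restrict to a single node $l\in J$. By (9), $\theta_u=\chi_u\alpha_u/s_l$, where $\chi_u=\lambda_u$ if $l$ is a child of $u$, and $\chi_u=\pm1/\lambda_l$ if it is a parent. The monomial $\chi_u\chi_w$ determines the directions of the edges from $l$ to $u$ and $w$. This proves the first claim.

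Return to $J$. Let $T_u$ be the matrix with column $M_Je_q$ for each parent $q$ of $u$, and column $\Sigma_J^{-1}e_c$ for each child $c$. Equation (9) reads $T_u^T\Sigma_J\theta_u=\beta_u$, where $\beta_u$ does not depend on the choice of $M$.

Both $T_u$ and the linear map from the joining variables at $u$ to $\beta_u$ are invertible, since they are diagonal and nonsingular at $z=0$. Therefore
$$\theta_u^T\Sigma_J\theta_w=\beta_u^T\,(T_w^T\Sigma_JT_u)^{-1}\beta_w.$$
This is a bilinear form in independent variables when $u\ne w$, and a quadratic form with symmetric matrix when $u=w$. In either case it determines $T_w^T\Sigma_JT_u$.

The entries of this matrix include $(M_J)_{cq}$ whenever $c$ is a child of one of $u,w$ and $q$ is a parent of the other. These entries are thus the same for $\Lambda$ and $\Gamma$. ∎
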